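# A realization theorem for sequential strict derivates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which sets occur as the set of sequential strict derivates, at a point, of a continuous map from Euclidean $\mathbb R^n$ to a real Banach space. For $n\ge3$ they are exactly the separable closed convex sets containing $0$. For $n\le2$ there are exactly two further restrictions: the dimension is at most $n$, and a set of dimension $n$ is the intersection of a symmetric closed convex set with a closed convex cone. For $n\ge3$ and a finite-dimensional target, every continuous field of compact convex sets containing $0$, given on a closed ball, is realized at all points of the ball by one continuous map.

*Keywords:* Derivate; Multiplier rule; Convex set; Triod

## 1. Introduction

The multiplier rule of McAsey and Mou [7] is an inequality on the set $D_s(J,S)(w_0)$ of sequential strict derivates of an objective $J$ and a constraint map $S$. What the rule says therefore depends on what such a set can look like. For a strictly differentiable map on $\mathbb R^n$ it is an ellipsoid of dimension at most $n$ centered at $0$, and three scalar examples are computed in [7, Example 1]. Later work on the rule, and on the closely related variations of Frankowska [5], concerns optimality conditions; see [6,9] for example. Here we ask which sets occur for continuous maps. Realization problems have been studied for Clarke subdifferentials [2] and for sequential derivatives of functions of one real variable [10]. We know of no such study for strict derivates.

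In Section 2 we show that $D_sS(w_0)$ is always closed and convex, and we solve the problem on the line and the plane. There a set of full dimension has a hidden symmetry, which in the plane comes from Moore's triod theorem [8]. In Section 3 we show that both the symmetry and the bound on the dimension disappear when $n\ge3$: every separable closed convex set containing $0$ occurs, even if it is unbounded and infinite dimensional. This completes the classification (Theorem 10). For $n\ge3$ and finite-dimensional targets, the same construction prescribes the strict derivates at every point of a ball, as any continuous field of compact convex sets containing $0$ (Theorem 11).

The closest earlier constructions are the open maps of Wilson [14] and Walsh [13] on manifolds of dimension at least three, which continue work of Keldysh. The idea of connecting approximate fibers by thin tunnels comes from that theory. Its conclusions are topological, whereas we must obtain the exact rate of motion in every direction, from above and from below. Planar rigidity and the lifting of lines were studied for continuous co-Lipschitz maps in [1]. The maps considered here need not be open.

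## 2. Strict derivates on the line and the plane

All Banach spaces are real, and $\mathbb B$ denotes the closed unit ball. The space $\mathbb R^n$ carries the Euclidean norm $|\cdot|$, with closed balls $B(x,r)$. The dimension of a set containing $0$ is that of its linear span. We first recall the objects of [7].

**Definition 1.** Let $S$ map a metric space $(\mathcal W,d)$ to a Banach space $Z$.

(a) For $\delta\ge0$, the set $D^\delta S(w)$ consists of the $v\in Z$ for which there are $d^i\downarrow0$ and $w^i\in\mathcal W$ with $d(w^i,w)\le d^i$ and
$$\limsup_{i\to\infty}\left\|\frac{S(w^i)-S(w)}{d^i}-v\right\|\le\delta .$$

(b) The set $D_sS(w_0)$ of *sequential strict derivates* consists of the $v\in Z$ such that, for each $\varepsilon>0$, we have $v\in D^\varepsilon S(w)$ for all $w$ in some neighborhood of $w_0$.

As in [7, Example 1(b)], the point $w=w_0$ is included in (b). In particular $D_sS(w_0)\subset D^0S(w_0)$.

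**Problem.** Given $n$ and $Z$, find all sets $K\subset Z$ such that $K=D_sS(0)$ for some continuous $S:\mathbb R^n\to Z$.

Our first proposition replaces the sequences in the definition by all small scales. It is the analogue of a known relation between contingent cones and the Clarke tangent cone; see [12].

**Proposition 1.** *Let $\mathcal W$ be complete and $S$ continuous. Then $v\in D_sS(w_0)$ if and only if for each $\varepsilon>0$ there is $r>0$ such that, whenever $d(w,w_0)\le r$ and $0<t\le r$, some $w'$ satisfies*
$$d(w',w)\le t,\qquad \|S(w')-S(w)-tv\|\le\varepsilon t. \tag{1}$$
*The set $D_sS(w_0)$ is closed and convex and contains $0$.*

**Proof.** The condition is clearly sufficient. Conversely, choose $r$ so that $v\in D^{\varepsilon/2}S(u)$ when $d(u,w_0)\le2r$. Fix $w$ and $t$. The set
$$M=\{(u,s)\in\mathcal W\times[0,t]: d(u,w)\le s,\ \|S(u)-S(w)-sv\|\le\varepsilon s\}$$
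is nonempty and is complete in the maximum metric. Ekeland's principle [4], applied to the function $-s$, gives $(u,s)\in M$ with
$$s'-s\le\tfrac12\max\{d(u,u'),|s'-s|\}\quad\text{for all }(u',s')\in M.$$
If $s<t$, then $v\in D^{\varepsilon/2}S(u)$ gives a point $(u',s+h)\in M$ with $h>0$ and $d(u,u')\le h$. This contradicts the last inequality. Hence $s=t$, which is (1).

Clearly $0\in D_sS(w_0)$. Closedness follows from $D^\delta S(w)+\varepsilon\mathbb B\subset D^{\delta+\varepsilon}S(w)$. For convexity, apply (1) to $v$ with time $\lambda t$, and then to $v'$ with time $(1-\lambda)t$. ∎

On $\mathbb R^n$, interior directions can be followed along curves; compare the lifting of lines in [1].

**Lemma 2.** *Let $S:\mathbb R^n\to Z$ be continuous and $K=D_sS(0)$. Let $P$ be a bounded projection onto a finite-dimensional subspace $Y$, and let $v$ be interior to $K\cap Y$ in $Y$. For $\varepsilon>0$ put*
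$$d_\varepsilon(w,w')=\max\{|w-w'|,\ \varepsilon^{-1}\|(I-P)(S(w)-S(w'))\|\}.$$
*For all sufficiently small $r>0$, each $w\in B(0,r)$ is the initial point of a curve $\gamma:[0,r]\to\mathbb R^n$ that is $1$-Lipschitz for $d_\varepsilon$ and satisfies*
$$PS(\gamma(t))=PS(w)+tv.$$

**Proof.** Choose $\rho>0$ with $A=v+\rho\mathbb B_Y\subset K$. Choose $\varepsilon'>0$ with $\|P\|\varepsilon'\le\rho$ and $\|I-P\|\varepsilon'\le\varepsilon$. Since $A$ is compact, for small $r$ Proposition 1 holds with error $\varepsilon'$ and radius $2r$ for all directions in $A$.

Let $h=r/N$ and $x_0=w$. Given $x_i$, put $e_i=PS(x_i)-PS(w)-ihv$. If $i<N$ and $\|e_i\|\le\rho h$, apply (1) at $x_i$ with time $h$ and direction $v-e_i/h\in A$. The resulting point $x_{i+1}$ satisfies $\|e_{i+1}\|\le\rho h$ and $d_\varepsilon(x_i,x_{i+1})\le h$. By the Arzelà–Ascoli theorem, the polygons through $x_0,\dots,x_N$ have a uniformly convergent subsequence as $N\to\infty$. By continuity of $S$, the limit has the required properties. ∎

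We call $\gamma$ a *$v$-curve*. If $v\ne0$, it is an arc on which $PS$ is injective.

**Definition 2.** A *sector* is a set $C\cap\Lambda$, where $C=-C$ is a nonempty closed convex set and $\Lambda$ is a closed convex cone with vertex $0$.

**Example 1.** (a) The intervals $[-1,1]$ and $[0,1]$ are sectors, but $[-1,2]$ is not.

(b) A square centered at $0$ and a triangle with a vertex at $0$ are sectors. A triangle with $0$ in its interior is not.

(c) The disc with center $(0,1)$ and radius $1$ is not a sector, since both $C$ and $\Lambda$ would contain $(1,0)$.

A *triod* is a union of three arcs that share an endpoint and are otherwise disjoint. We need two classical facts, from [8] and [11, Chapter VI] respectively.

**Lemma 3.** (a) *Every family of pairwise disjoint triods in the plane is countable.*

(b) *If $\varphi$ is continuous on $[0,\tau]$ and its lower right Dini derivative is at most $1$ outside a countable set, then $\varphi(s)\le\varphi(0)+s$.*

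**Proposition 4.** *Let $n\le2$, let $S:\mathbb R^n\to Z$ be continuous, and let $K=D_sS(0)$. Then $\dim K\le n$. If $\dim K=n$, then $K$ is a sector.*

**Proof.** Suppose that $\dim K>n$. Let $Y$ be spanned by $n+1$ independent vectors of $K$, and let $P$ be a bounded projection onto $Y$. Then $K\cap Y$ has interior points in $Y$.

If $n=1$, the curves from $0$ in three pairwise nonparallel interior directions form a triod in $\mathbb R$, which is impossible. If $n=2$, take independent interior points $a,b,c$, put $v=(a+b+c)/3$, and let $\gamma$ be a $v$-curve from $0$. An $a$-curve, a $b$-curve and a $c$-curve from $\gamma(s)$ form a triod. Since $v$ lies in none of the planes spanned by two of $a,b,c$, these triods have disjoint images under $PS$ for different $s$. This contradicts Lemma 3(a).

Now let $\dim K=n$, put $Y=\operatorname{span}K$, and let $P$ project onto $Y$. Interiors are taken in $Y$.

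*The case $n=1$.* If $0$ is an endpoint of $K$, then $K$ is a sector. Otherwise take $a\in\operatorname{int}K\setminus\{0\}$ and $\mu>0$ with $-\mu a\in\operatorname{int}K$. It suffices to prove $-a\in K$.

Fix $\varepsilon>0$, take $r$ from Lemma 2 for both directions, and let $\gamma$ be a $(-\mu a)$-curve from $w\in B(0,r/2)$. Its image is an interval $H$ on which $PS$ is injective. For small $s>0$, let $\beta$ be an $a$-curve from $\gamma(s)$. Then
$$PS(\beta(t))=PS(w)+(t-\mu s)a.$$
For $0\le t<\mu s$ this differs from the values at both endpoints of $H$. Hence $\beta(\mu s)\in H$, and so $\beta(\mu s)=w$. Thus $d_\varepsilon(w,\gamma(s))\le\mu s$, which gives $-a\in D^\varepsilon S(w)$. Therefore $-a\in K$.

*The case $n=2$.* Let $C=\overline{\operatorname{co}}(K\cup-K)$, and let $\Lambda$ be the closed cone generated by $K$. We prove $C\cap\Lambda\subset K$. The set $C\cap\Lambda$ is the closure of $\operatorname{int}C\cap\operatorname{int}\Lambda$, and the vectors
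$$v=\lambda a-(1-\lambda)b,\qquad 0<\lambda<1,\quad a,b\in\operatorname{int}K\text{ independent}, \tag{2}$$
are dense in $C$. So it suffices to treat a vector (2) that lies in $\operatorname{int}\Lambda$.

Choose $\mu>0$ with $\mu v\in\operatorname{int}K$. Choose a linear functional $\xi$ on $Y$ with $\xi(v)=0$ and $\xi(a)>0$; then $\xi(b)>0$. Choose $c\in\operatorname{int}K$ near $\mu v$ with $\xi(c)<0$.

Fix $\varepsilon>0$, and take $r$ from Lemma 2 for $a,b,c$ and $\mu v$. Let $w\in B(0,r/2)$. Reparametrizing part of a $\mu v$-curve gives $\gamma:[0,\tau]\to B(0,r)$ with
$$\gamma(0)=w,\qquad PS(\gamma(s))=PS(w)+sv.$$
Let $T_s$ be a triod formed by an $a$-curve, a $b$-curve and a $c$-curve from $\gamma(s)$.

Suppose that $s<s'$ and that $T_s$ meets $T_{s'}$. Then $tu-t'u'=(s'-s)v$, where $u,u'\in\{a,b,c\}$ are the directions of the two legs and $t,t'\ge0$ are the parameters of the common point. Applying $\xi$ shows that $t,t'>0$ and $\{u,u'\}=\{a,b\}$. By (2), $u=a$, $t=\lambda(s'-s)$ and $t'=(1-\lambda)(s'-s)$. Consequently
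$$d_\varepsilon(\gamma(s),\gamma(s'))\le t+t'=s'-s. \tag{3}$$

Let $N_j$ be the set of $s\in[0,\tau)$ such that $T_s$ misses every $T_{s'}$ with $s<s'<s+1/j$. The points of $N_j$ in an interval shorter than $1/j$ have pairwise disjoint triods. Hence $N_j$ is countable. For $s\in[0,\tau)\setminus\bigcup_jN_j$, inequality (3) holds along a sequence $s'\downarrow s$.

Lemma 3(b), applied to $\varphi(s)=d_\varepsilon(w,\gamma(s))$, now gives
$$|\gamma(s)-w|\le s,\qquad\|S(\gamma(s))-S(w)-sv\|\le\varepsilon s.$$
Thus $v\in D^\varepsilon S(w)$ for all $w\in B(0,r/2)$, and so $v\in K$. ∎

There are no other restrictions in these dimensions.

**Proposition 5.** *Let $n\le2$, and let $K\subset Z$ be closed and convex with $0\in K$. Suppose that $\dim K<n$, or that $K$ is a sector of dimension $n$. Then $K=D_sS(0)$ for a continuous $S:\mathbb R^n\to Z$.*

**Proof.** A constant map gives $\{0\}$. Put $\phi_\alpha(t)=\alpha t$ for $0\le\alpha<\infty$ and $\phi_\infty(t)=t^{1/3}$, and let $e\in Z\setminus\{0\}$. On $\mathbb R$, the maps $\phi_\alpha(w)e$ and $|\phi_\alpha(w)|e$ give $[-\alpha,\alpha]e$ and $[0,\alpha]e$. On $\mathbb R^2$, the map
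$$(|\phi_\beta(w_1)|-|\phi_\alpha(w_2)|)e$$
gives $[-\alpha,\beta]e$. Infinite endpoints are omitted from these intervals. In each case one inclusion follows by moving a single coordinate, and the other from $D_sS(0)\subset D^0S(0)$.

It remains to treat a sector $K=C\cap\Lambda$ of dimension two. We may assume $C,\Lambda\subset\operatorname{span}K$. Strict derivates are unchanged by an equivalent norm on the target. We may therefore identify this span with $\mathbb R^2$ so that $\Lambda$ is $\mathbb R^2$, $\mathbb R\times[0,\infty)$ or $[0,\infty)^2$. Let $F(y)$ be $y$, $(y_1,|y_2|)$ or $(|y_1|,|y_2|)$, respectively.

The polar $C^\circ$ is compact. Take a sequence $\xi_j\in C^\circ$ that has every point of $C^\circ$ as a cluster point. Put $A_j=\xi_j\xi_j^{T}/|\xi_j|$, with $A_j=0$ if $\xi_j=0$. Then $A_j$ is positive semidefinite and $|A_jv|=|\langle\xi_j,v\rangle|$.

Choose disjoint discs $B(p_j,r_j)\subset\operatorname{int}\Lambda$ with $0\ne p_j\to0$ and $r_j\le\min\{|p_j|^2,|p_j|/2\}$. Choose smooth functions $\chi_j:\mathbb R^2\to[0,1]$, supported in these discs and equal to $1$ near $p_j$, such that
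$$|\xi_j|\,|y-p_j|\,|\nabla\chi_j(y)|\le|p_j|/4.$$
A slowly varying function of $\log|y-p_j|$ will do. Define
$$g(y)=|y|y+\sum_j\chi_j(y)A_j(y-p_j).$$
The map $g$ is smooth away from $0$, and $g(y)=O(|y|^2)$. For $y\ne0$,
$$\langle Dg(y)u,u\rangle\ge\tfrac12|y||u|^2,\qquad
|Dg(y)u|\le3|y||u|+\sum_j\chi_j(y)|\langle\xi_j,u\rangle|. \tag{4}$$
Thus $g$ is strictly monotone, hence injective. It is also proper, so it is a homeomorphism of $\mathbb R^2$ by invariance of domain. Put $S=F\circ g^{-1}$.

Let $v\in K$ and $w=g(y)$. Changing signs of coordinates of $v$ gives a vector $u$ with $F(y+tu)=F(y)+tv$ for $t\ge0$, where $u=v$ if $y\in\Lambda$. By (4) and $Dg(0)=0$, for small $t>0$ we have
$$|g(y+tu)-g(y)|\le(1+4|y||v|)t.$$
Hence $v/(1+4|y||v|)\in D^0S(w)$, and it follows that $v\in D_sS(0)$.

Conversely, let $v\in D_sS(0)$. Since $S(0)=0$ and $S$ takes values in $\Lambda$, we have $v\in\Lambda$. At $g(p_j)$ the map $S$ has derivative $M_j^{-1}$, where $M_j=A_j+O(|p_j|)$. So for each $\varepsilon>0$ and all large $j$ we have $v\in M_j^{-1}\mathbb B+\varepsilon\mathbb B$. The matrices $M_j$ are bounded, and therefore $\limsup_j|\langle\xi_j,v\rangle|\le1$. By the bipolar theorem, $v\in C$. ∎

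## 3. A general realization theorem

Through Proposition 9, we assume that $n\ge3$, that $\Omega\subset\mathbb R^n$ is a closed ball, and that $X$ is a nonempty compact convex subset of a Banach space $E$. The product $\Omega\times E$ carries the maximum metric.

We obtain the desired map as a limit of set-valued maps whose values shrink to points. At every stage, a small change of value can be achieved by a motion in $\Omega$ of controlled length.

**Definition 3.** (a) A *gauge* is a function $q:\Omega\times E\to[0,\infty)$, sublinear in the second variable, such that for some $L\ge1$,
$$L^{-1}\|v\|\le q(x,v)\le L\|v\|,\qquad|q(x,v)-q(x',v)|\le L|x-x'|\,\|v\|. \tag{5}$$
We write $q\prec q'$ if there is $\alpha>0$ such that $q(x,v)+\alpha\|v\|\le q'(x,v)$ for all $x,v$.

(b) A *$q$-system* is a pair $(f,U)$, with $f:\Omega\to X$ continuous and $U\subset\Omega\times X$, that satisfies the following conditions.

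- **(S1)** Each section $U(x)=\{y:(x,y)\in U\}$ contains $f(x)$ and is star-shaped about $f(x)$.
- **(S2)** There is $h_0>0$ such that, if $(x,y)\in U$, $y'\in X$ and $\|y'-y\|\le h_0$, then $(x',y')\in U$ for some $x'$ with $|x'-x|\le q(x,y'-y)$.

The *width* of the system is $\sup\{\|y-f(x)\|:(x,y)\in U\}$.

The first lemma lets us travel along a graph at a fixed distance from it. The *star* of a vertex is the union of that vertex and the edges containing it.

**Lemma 6.** *Let $G\subset\mathbb R^n$ be a finite graph whose edges are segments of length at most $\delta$ that meet only at common endpoints. Isolated vertices are allowed. There are $M\ge1$ and vectors $u_p$ with $|u_p|\le M$, one for each vertex $p$, such that the following hold for all sufficiently small $s\ge0$.*

(a) *The set $\Sigma_s=\{x:\operatorname{dist}(x,G)=s\}$ contains every point $p+su_p$.*

(b) *For each edge $[p,p']$, a path in $\Sigma_s$ of length at most $|p-p'|+Ms$ joins $p+su_p$ to $p'+su_{p'}$ and stays within $Ms$ of the edge.*

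(c) *Each point of $\Sigma_s$ is joined to some $p+su_p$ by a path in $\Sigma_s$ of length at most $\delta+Ms$ that stays within $Ms$ of the star of $p$.*

**Proof.** The case $s=0$ is clear. Let $R_p$ consist of $0$ and the rays in the directions of the edges leaving $p$. Put $H_p=\{u:\operatorname{dist}(u,R_p)=1\}$, and fix $u_p\in H_p$. Near $p$ we have $\operatorname{dist}(x,G)=\operatorname{dist}(x-p,R_p)$. So $\Sigma_s$ agrees with $p+sH_p$ in a fixed neighborhood of $p$, which proves (a).

The map $\xi\mapsto\xi/\operatorname{dist}(\xi,R_p)$ is a locally Lipschitz homeomorphism from the unit sphere, less finitely many points, onto $H_p$. Since $n\ge3$, the sphere with small disjoint caps around these points removed is connected by paths of bounded length. Hence the points of any bounded subset of $H_p$ can be joined to $u_p$, within $H_p$, by paths of bounded length. By scaling, for each fixed $A$, every point of $\Sigma_s$ within $(A+1)s$ of $p$ is joined to $p+su_p$ by a path in $\Sigma_s$ of length $O(s)$.

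For an edge $e$, let $e_s$ be $e$ with a segment of length $As$ removed at each end. Fix $A$ so large that, for small $s$, every $e_s$ has distance greater than $2s$ from $G\setminus e$. For each unit vector $\nu\perp e$, the segment $e_s+s\nu$ then lies in $\Sigma_s$, and its ends are within $(A+1)s$ of the ends of $e$. Adding the two short paths just constructed proves (b).

By considering a nearest point of $G$, we see that each point of $\Sigma_s$ either lies on such a segment or is within $(A+1)s$ of a vertex. This proves (c). ∎

Next we make a continuous map take approximately all the values in $U$, in such a way that every point stays connected to a finite network.

**Lemma 7.** *Let $f:\Omega\to X$ be continuous, let $U\subset\Omega\times X$ satisfy* (S1), *and let $z\in\operatorname{int}\Omega$ and $r>0$. There is $\delta\in(0,r]$ such that for every sufficiently small $\kappa>0$ there exist*

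- *an open ball $O$ with center $z$ and radius $t\le\kappa$, with $\overline O\subset\Omega$,*
- *a continuous map $f':\Omega\to X$ equal to $f(z)$ on $\overline O$, and*
- *a finite set $V\subset\Omega\setminus O$, whose values we denote by $c_p=f'(p)$,*

*with properties* (a)–(c) *below. Here a* route *is a path in $\Omega\setminus O$, of length at most $r$, that ends at some $p\in V$ and along which $\|f'-c_p\|\le r$.*

(a) *Each point of $U$ is within $\kappa$ of some $(p,c_p)$, and each $(p,c_p)$ is within $\kappa$ of a point of $U$.*

(b) *If $(p,c_p)$ and $(p',c_{p'})$ are within $\delta$ of each other, then the segment from $p$ to $p'$ is a route.*

(c) *A route starts at every point of $\Omega\setminus O$.*

**Proof.** Put $\theta=r/10$. Choose $\delta\in(0,\theta]$ so that $\|f(x)-f(x')\|\le\theta$ when $|x-x'|\le3\delta$. Choose an integer $N\ge1$ with $(\operatorname{diam}X)/N\le\delta/2$, and let $\kappa\le\delta/(4N)$.

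The set $U$ is totally bounded. Take a finite net in $U$ and perturb its first coordinates. This gives pairs $(p,c_p)$, $p\in V$, satisfying (a). We arrange that the points $p$ are distinct points of $\operatorname{int}\Omega\setminus\{z\}$, and that any four or fewer points of $V\cup\{z\}$ are affinely independent.

Join $p$ and $p'$ by a segment whenever $(p,c_p)$ and $(p',c_{p'})$ are within $\delta$. The resulting graph $G$ misses $z$ and satisfies the hypotheses of Lemma 6. Extend $p\mapsto c_p$ affinely along the edges, and then to a continuous map $c:\Omega\to X$ by Dugundji's extension theorem [3].

Choose $\sigma>0$ so small that Lemma 6 holds for $s\le\sigma$, that $M\sigma\le\kappa$, and that the closed $M\sigma$-neighborhood of $G$ lies in $\Omega\setminus\{z\}$. Require also that $c$ vary by at most $\theta$ over distances at most $M\sigma$. Then
$$|x-p|\le2\delta,\quad\|c(x)-c_p\|\le2\theta\qquad\text{if $x$ is within $M\sigma$ of the star of $p$.} \tag{6}$$
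Define
$$\chi=\max\{1-\operatorname{dist}(\cdot,G)/\sigma,\,0\},\qquad\tilde f=(1-\chi)f+\chi c.$$
For $\lambda\in[0,1]$ write $p[\lambda]=p+(1-\lambda)\sigma u_p$. Thus $\chi(p[\lambda])=\lambda$ and $p[1]=p$.

We now join an arbitrary $x\in\Omega$ to a vertex by a short path on which $\tilde f$ is nearly constant. Since $(x,f(x))\in U$, some vertex is within $\kappa$ of $x$. If $\operatorname{dist}(x,G)>\sigma$, move straight toward that vertex until the distance to $G$ first equals $\sigma$. On this initial segment $\tilde f=f$ varies by at most $\theta$.

We are now within $\sigma$ of $G$. Let $\lambda$ be the current value of $\chi$. By Lemma 6(c), we can move to some $p_0[\lambda]$ along a path of length at most $\delta+\kappa$ on which $\chi=\lambda$.

It remains to raise $\chi$ to $1$. We compensate for this by moving $c$ toward the value of $f$, which is possible by (S1). Choose $(x_0,y_0)\in U$ within $\kappa$ of $(p_0,c_{p_0})$, and put
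$$b=f(x_0),\qquad\mu_j=1-\frac{j(1-\lambda)}{N},\qquad y_j=b+\mu_j(y_0-b)\quad(0\le j\le N).$$
By (S1), $(x_0,y_j)\in U$. For $j\ge1$ choose $(p_j,c_{p_j})$ within $\kappa$ of $(x_0,y_j)$. Consecutive vertices $p_j,p_{j+1}$ are equal or adjacent, and $|p_j-p_{j+1}|\le2\kappa$.

Put $\lambda_j=\lambda/\mu_j$ for $j<N$, and $\lambda_N=1$. These numbers are nondecreasing, start at $\lambda$, and satisfy $\lambda_j\mu_j=\lambda$. For $j=0,\dots,N-1$ follow
$$p_j[\lambda_j]\longrightarrow p_{j+1}[\lambda_j]\longrightarrow p_{j+1}[\lambda_{j+1}]. \tag{7}$$
The first move is given by Lemma 6(b), and is omitted if the vertices coincide. The second is a straight segment. The moves (7) end at $p_N$ and have total length at most $4N\kappa\le\delta$.

Along (7) we have $\lambda_j\le\chi\le\lambda_{j+1}$, so $|\chi\mu_{j+1}-\lambda|\le1/N$. By (6) we also have $\|f-b\|\le\theta$ and $\|c-y_{j+1}\|\le3\theta$ there. Hence
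$$\|\tilde f-y_N\|\le3\theta+|\chi\mu_{j+1}-\lambda|\,\|y_0-b\|\le4\theta.$$
The same estimate, with index $0$ in place of $j+1$, holds on the path to $p_0[\lambda]$. Including the initial segment, the whole path has length at most $3\theta$, and $\|\tilde f-c_{p_N}\|\le6\theta$ along it.

Finally choose $t\le\kappa$ so that $B(z,2t)\subset\Omega$ and $\chi=0$ on this ball. Let $O$ be the open ball of radius $t$ about $z$. Take a continuous $\psi:\Omega\to[0,1]$ equal to $1$ on $\overline O$ and to $0$ outside $B(z,2t)$, and put
$$f'=(1-\psi)\tilde f+\psi f(z).$$
Then $\|f'-\tilde f\|\le\theta$. Also $f'=c$ on $G$, which gives (b).

If one of our paths starts outside $O$ and enters $O$, replace the part between its first and last points in $\overline O$ by a shortest arc on $\partial O$. This adds at most $\pi t\le\theta$ to the length and introduces no new value of $f'$. The result is a route, which proves (c). ∎

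The next lemma is the inductive step. It narrows a system at an arbitrarily small cost in the gauge. It also inserts, near a given point, a bound that will exclude unwanted derivates.

**Lemma 8.** *Let $q\prec q'$ be gauges, let $(f,U)$ be a $q$-system, and let $z\in\operatorname{int}\Omega$ and $\eta>0$. There is a $q'$-system $(f',U')$ of width at most $\eta$ such that $f'(z)=f(z)$ and each point of $U'$ is within $\eta$ of a point of $U$. Moreover, for some $t\in(0,\eta]$,*
$$q(z,y-f(z))\le|x-z|\qquad\text{if }(x,y)\in U'\text{ and }|x-z|<t. \tag{8}$$

**Proof.** Put $g=(q+q')/2$. Let $L$ satisfy (5) for all three gauges, and choose $\alpha\in(0,1]$ with
$$q+\alpha\|\cdot\|\le g\le q'-\alpha\|\cdot\|.$$
Choose $r>0$ with $24L^4r\le\alpha$ and $4L^2r\le\eta$. Let $\delta$ be given by Lemma 7 and $h_0$ by (S2), and put
$$\rho=\min\{h_0/2,\ \delta/(2L)\},\qquad R=3Lr.$$
Apply Lemma 7 with a sufficiently small $\kappa\le\alpha\rho/(10L)$ to obtain $f'$, $V$, $O$ and $t$.

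For $x\in O$, define
$$U'(x)=\{y\in X:g(z,y-f(z))\le|x-z|\}.$$
For $x\notin O$, let $U'(x)$ consist of the $y\in X$ such that
$$g(p,y-c_p)+\ell\le R \tag{9}$$
for some route from $x$, where $\ell$ is its length and $p$ its endpoint.

For a fixed route, (9) defines a convex set that contains $X\cap(f'(x)+r\mathbb B)$. Thus (S1) holds, and
$$X\cap(f'(x)+r\mathbb B)\subset U'(x)\qquad(x\notin O). \tag{10}$$
Condition (9) implies $|x-p|\le r$ and $\|y-c_p\|\le3L^2r$. For $x\in O$, each $(x,y)\in U'$ is within $r$ of $(z,f(z))\in U$. These estimates give the bounds on the width and on the distance to $U$. Property (8) follows from $q\le g$.

It remains to verify (S2). Choose $h_0'>0$ so that $Lh_0'$ is at most $t$ and at most every distance between distinct points of $V$. Let $(x,y)\in U'$ and $y'\in X$ with $\|y'-y\|\le h_0'$.

Suppose first that $x\in O$, and put $h=g(z,y'-y)\le t$. Since $L|x-z|\le\alpha$, we have $h\le q'(x,y'-y)$. Move from $x$ radially away from $z$ for distance $h$, stopping earlier if $\partial O$ is reached. Call the resulting point $x'$. We have
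$$g(z,y'-f(z))\le|x-z|+h\le2t.$$
If $x'\in O$, this gives $y'\in U'(x')$. If $x'\in\partial O$, then $\|y'-f'(x')\|\le2Lt\le r$, and (10) gives the same conclusion.

Now let $x\notin O$, and take a route satisfying (9). Put $h=g(p,y'-y)\le t$. Since $L|x-p|\le\alpha$, again $h\le q'(x,y'-y)$. Also
$$g(p,y'-c_p)\le R+h-\ell. \tag{11}$$
A terminal part of a route is a route. So if $h\le\ell$, we obtain $x'$ by following the route for length $h$. If $h>\ell$ and $g(p,y'-c_p)\le R$, we take $x'=p$.

In the remaining case, $h>\ell$ and $3r\le\|y'-c_p\|\le2LR$. Let $u$ be the vector of norm $\rho$ in the direction of $y'-c_p$. Then $c_p+u\in X$. Choose $(x_0,y_0)\in U$ within $\kappa$ of $(p,c_p)$. By (S2) for $U$, there is $(x_1,c_p+u)\in U$ with
$$|x_1-x_0|\le q(x_0,c_p+u-y_0)\le q(p,u)+2L\kappa.$$
Choose $(p',c_{p'})$ within $\kappa$ of $(x_1,c_p+u)$. Then
$$|p'-p|\le q(p,u)+4L\kappa\le2L\rho\le\delta,\qquad\|c_{p'}-c_p-u\|\le\kappa.$$
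In particular $p'\ne p$, and the segment from $p$ to $p'$ is a route by Lemma 7(b).

Since $u$ points along $y'-c_p$, we have
$$g(p,y'-c_p-u)=g(p,y'-c_p)-g(p,u)$$
and $\|y'-c_{p'}\|\le2LR$. Using (5), we obtain
$$\begin{aligned}
g(p',y'-c_{p'})+|p'-p|
&\le g(p,y'-c_p)-g(p,u)+q(p,u)+5L\kappa+4L^3R\rho\\
&\le g(p,y'-c_p)-\alpha\rho+5L\kappa+12L^4r\rho\\
&\le g(p,y'-c_p).
\end{aligned}$$
By the choice of $h_0'$, there is a point $x'\in[p,p']$ at distance $h-\ell$ from $p$. The last estimate and (11) show that $y'$ satisfies (9) for the route $[x',p']$. Since $|x'-x|\le h$, this proves (S2). ∎

We now pass to the limit. Part (b) below produces derivates, and part (c) bounds them.

**Proposition 9.** *Let $q_0\prec q_1\prec\cdots$ be gauges and let $(f_0,U_0)$ be a $q_0$-system. Let $z_k\in\operatorname{int}\Omega$ for $k\ge0$, and let $\omega:(0,\infty)\to(0,\infty)$ be any function. There are a continuous $\Phi:\Omega\to X$, positive numbers $t_k\to0$ and points $b_k\in X$ with the following properties.*

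(a) *Every point of the graph of $\Phi$ has distance at most $1$ from $U_0$.*

(b) *Let $x\in\Omega$, $v\in E$, $\varepsilon\ge0$ and $\tau>0$. Suppose that for each $(x',y')$ in a neighborhood of $(x,\Phi(x))$ in $\Omega\times X$ there is $v'\in E$ with*
$$\|v'-v\|\le\varepsilon,\qquad\sup_kq_k(x',v')\le1,\qquad y'+\tau v'\in X.$$
*Then for all small $t>0$ there is $\hat x\in\Omega\cap B(x,t)$ with $\|\Phi(\hat x)-\Phi(x)-tv\|\le\varepsilon t$.*

(c) *For each $x\in\Omega\cap B(z_k,t_k)$ there is $y\in X$ with*
$$\|\Phi(x)-y\|\le\omega(t_k),\qquad q_k(z_k,y-b_k)\le|x-z_k|+\omega(t_k).$$

(d) *If all $z_k$ equal one point $z$, then $b_k=\Phi(z)=f_0(z)$ for all $k$.*

**Proof.** Given $(f_k,U_k)$, apply Lemma 8 with $z_k$ and a number $\eta_k$ to obtain a $q_{k+1}$-system $(f_{k+1},U_{k+1})$. Denote the radius in (8) by $2t_k$, and put $b_k=f_k(z_k)$. We choose $\eta_k$ so that $f_k$ varies by at most $2^{-k}$ over distances at most $\eta_k$, and so that
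$$\eta_0\le\tfrac12,\qquad\eta_k\le\tfrac14\min\{\eta_{k-1},\,t_{k-1},\,\omega(t_{k-1})\}\quad(k\ge1).$$

For $k\ge1$, the graph of $f_{k+1}$ lies within $\eta_k$ of $U_k$, and $(f_k,U_k)$ has width at most $\eta_{k-1}$. Hence
$$\|f_{k+1}-f_k\|_\infty\le\eta_k+\eta_{k-1}+2^{-k}.$$
So $f_k$ converges uniformly to a continuous map $\Phi$, and
$$\operatorname{dist}((x,\Phi(x)),U_k)\le\sum_{j\ge k}\eta_j\le2\eta_k.$$
For $k=0$ this gives (a). With $k+1$ in place of $k$, it gives a point of $U_{k+1}$ at distance less than $\min\{t_k,\omega(t_k)\}$ from $(x,\Phi(x))$. Applying (8) to that point proves (c). Part (d) follows from $f_{k+1}(z_k)=f_k(z_k)$.

For (b), fix a small $t$ and let $k$ be large. The given neighborhood then contains all $(x',y')\in\Omega\times X$ with
$$|x'-x|\le t,\qquad\|y'-f_k(x)\|\le t(\|v\|+\varepsilon).$$
Start from $(x,f_k(x))\in U_k$ and apply (S2) $N$ times, each time changing the current value $y'$ to $y'+(t/N)v'$. This is permitted when $N$ is large, and each step moves the first coordinate by at most $t/N$. We reach $(x_k,y_k)\in U_k$ with
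$$|x_k-x|\le t,\qquad\|y_k-f_k(x)-tv\|\le\varepsilon t.$$
The widths tend to zero, so any cluster point $\hat x$ of $(x_k)$ has the required property. ∎

We can now solve the Problem in every dimension.

**Theorem 10** *(Realization at a point).* *Let $n\ge1$, let $Z$ be a real Banach space, and let $K\subset Z$. There is a continuous map $S:\mathbb R^n\to Z$ with $D_sS(0)=K$ if and only if $K$ is separable, closed and convex, $0\in K$, and one of the following holds:*

(i) *$n\ge3$;*

(ii) *$n\le2$ and $\dim K<n$;*

(iii) *$n\le2$ and $K$ is a sector of dimension $n$.*

**Proof.** The set $D_sS(0)$ lies in the closed span of $S(\mathbb R^n)$, so it is separable. Propositions 1 and 4 give the other necessary conditions, and Proposition 5 settles (ii) and (iii).

Let $n\ge3$, and choose a dense sequence $(v_j)$ in $K$. Put $\tau_j=2^{-j}/(1+\|v_j\|)$ and
$$X=\{a\in\ell^1:0\le a_j\le\tau_j\text{ for all }j\},\qquad\Psi(a)=\sum_ja_jv_j.$$
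The set $X$ is compact and convex, and $\Psi:X\to Z$ is uniformly continuous. Since $K$ is closed and convex and contains $0$,
$$\Psi(a)\in sK\qquad\text{if }a\in X,\ s>0,\ \|a\|_1\le s. \tag{12}$$
Choose $0<\omega(t)\le t^2$ so that $\Psi$ varies by at most $t^2$ over distances at most $\omega(t)$. Apply Proposition 9 with
$$\Omega=B(0,1),\quad q_k(x,a)=(1-2^{-k-1})\|a\|_1,\quad f_0=0,\quad U_0=\Omega\times X,\quad z_k=0.$$
Then $b_k=\Phi(0)=0$. Let $S=\Psi\circ\Phi$, extended to $\mathbb R^n$ by radial retraction onto $\Omega$.

Fix $j$. For $x$ near $0$, the $j$th coordinate of $\Phi(x)$ is less than $\tau_j/2$. So Proposition 9(b) applies with $\varepsilon=0$, $\tau=\tau_j/2$, and $v$ the $j$th unit vector $e_j$. For all small $t$ it gives $\hat x\in B(x,t)$ with $\Phi(\hat x)=\Phi(x)+te_j$, and hence $S(\hat x)=S(x)+tv_j$. Thus $v_j\in D_sS(0)$. By closedness, $K\subset D_sS(0)$.

Conversely, let $v\in D_sS(0)$. By Proposition 1 there are $x_k\in B(0,t_k)$ with $S(x_k)/t_k\to v$. Proposition 9(c) and (12) give
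$$\frac{S(x_k)}{t_k}\in\frac{1+t_k}{1-2^{-k-1}}\,K+t_k\mathbb B.$$
The scalar factor tends to $1$ and $K$ is closed. Therefore $v\in K$. ∎

Letting the points $z_k$ run through a dense set controls the strict derivates at all points at once.

**Theorem 11** *(Realization on a ball).* *Let $n\ge3$, $m\ge1$ and $R>0$. For $w\in B(0,R)\subset\mathbb R^n$, let $K(w)\subset\mathbb R^m$ be a compact convex set that contains $0$ and depends continuously on $w$ in the Hausdorff metric. Then there is a continuous $S:\mathbb R^n\to\mathbb R^m$ such that*
$$D_sS(w)=K(w)\qquad\text{for every }w\in B(0,R).$$

**Proof.** Extend $K$ to $\Omega=B(0,R+3)$ by radial retraction. Let $\mu_k(x,\cdot)$ be the Minkowski functional of $K(x)+2^{-k}\mathbb B$. On the compact set $\Omega\times\{|v|=1\}$, these functions are continuous and satisfy $0<\mu_k<\mu_{k+1}$.

For each $k$, take a sufficiently fine finite Lipschitz partition of unity $(\phi_i)$ on $\Omega$, and points $x_i$ in the supports. Then
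$$q_k(x,v)=\tfrac12\sum_i\phi_i(x)\bigl(\mu_k(x_i,v)+\mu_{k+1}(x_i,v)\bigr)$$
is a gauge with $\mu_k<q_k<\mu_{k+1}$ for $v\ne0$. Hence $q_k\prec q_{k+1}$, and
$$K(x)\subset\{v:q_k(x,v)\le1\}\subset K(x)+2^{-k}\mathbb B. \tag{13}$$

Choose $A\ge1$ with $q_0(x,v)\ge|v|/A$. Put
$$X=A(R+3)\mathbb B,\qquad f_0=0,\qquad U_0=\{(x,y)\in\Omega\times X:|y|\le A|x|\}.$$
This is a $q_0$-system, since (S2) is achieved by moving radially outward when necessary. Apply Proposition 9 with $\omega(t)=t^2$ and a sequence $(z_k)$ dense in $\operatorname{int}\Omega$. Let $S$ be $\Phi$, extended to $\mathbb R^n$ by radial retraction. By part (a), $|S(x)|\le A(|x|+2)$ on $\Omega$. Thus $S(x)\in\operatorname{int}X$ for $|x|<R+1$.

Let $w\in B(0,R)$, $v\in K(w)$ and $\varepsilon>0$. For all $x'$ near $w$, the set $K(x')$ contains a vector within $\varepsilon$ of $v$. By (13), Proposition 9(b) applies at each $x$ near $w$ and gives $v\in D^\varepsilon S(x)$. Hence $v\in D_sS(w)$.

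Conversely, let $v\in D_sS(w)$, and pass to a subsequence along which $z_k\to w$. Proposition 1 gives $w_k\in B(z_k,t_k)$ with
$$\frac{S(w_k)-S(z_k)}{t_k}\to v.$$
Since $q_k\ge|\cdot|/A$, Proposition 9(c) at $z_k$ gives $|S(z_k)-b_k|\le(A+1)t_k^2$. Applying it at $w_k$ and using (13), we obtain
$$\frac{S(w_k)-S(z_k)}{t_k}\in(1+t_k)\bigl(K(z_k)+2^{-k}\mathbb B\bigr)+(A+2)t_k\mathbb B.$$
By continuity of $K$, the limit $v$ belongs to $K(w)$. ∎

For example, a continuous map from $\mathbb R^3$ to $\mathbb R^2$ can have the disc of Example 1(c) as its set of strict derivates at every point of a ball. By Proposition 4, no continuous map on $\mathbb R^2$ has that set of strict derivates at even one point.
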